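# On the Accelerated Power Method under Residual-Proportional Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

The accelerated noisy power method finds a top-$k$ eigenspace in $O(\rho^{-1/2}\log\frac1\epsilon)$ iterations, where $\rho$ is a relative spectral gap. The guarantees of Xu (2023) and of Aguié, Even and Massoulié (2026) need noise that vanishes with the gap. We obtain the same iteration complexity when every product carries, in addition to all the noise that Xu allows, an adversarial error that is a *constant* fraction of a residual. The result holds for all ranks $k\le q\le p$ and from every nondegenerate start. The momentum term has to change, since the usual one stalls when this fraction is of order $\sqrt\rho$, and delaying it by one step is enough. As a consequence, acceleration survives every relative noise level $\delta<1$ with no gap-dependent overhead, and the threshold $1$ is sharp. We apply the theorem to generalized eigenspace computation.

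## 1 INTRODUCTION

Many eigenspace computations have access to a positive semi-definite matrix $A$ only through inexact products $AX+\xi$. Hardt and Price (2014) gave a general analysis of the power method in this setting. Xu (2023) analyzed the accelerated noise-tolerant power method (ANPM), whose unnormalized form is
$$\widehat X_1=\tfrac12A\widehat X_0+\widehat\xi_0,\qquad \widehat X_{t+1}=A\widehat X_t-\beta\widehat X_{t-1}+\widehat\xi_t\in\mathbb R^{n\times p}.\tag{1}$$
Let $k\le q\le p$ and $\lambda_q>2\sqrt\beta\ge\lambda_{q+1}$, and put $\Delta=\lambda_k-2\sqrt\beta$ and $\rho=\Delta/\lambda_k$. Xu's main theorem gives accuracy $\epsilon$ after $O(\rho^{-1/2}\log(\tan\theta_0/\epsilon))$ iterations if the noise decays geometrically, where $\theta_0$ is the initial angle. For $p=k$, Aguié et al. (2026) relaxed this to noise of order $\Delta\epsilon$ and proved that this level cannot be raised.

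Their lower bound concerns conditions that look only at the size of the noise. Often, however, the error is tied to the *residual*, the part of $AX$ outside the subspace already at hand. A warm-started linear solver is the standard example. At angle $\epsilon$ the residual can be of order $\lambda_k\epsilon$, which is $1/\rho$ times the tolerated level. We ask whether acceleration can withstand errors of this larger size.

We show that it can. We use the recurrence
$$Y_t=X_tR_t,\qquad Y_{t+1}=\frac{\alpha}{2\sqrt\beta}(AX_t+\xi_t)R_t-\sum_{j=1}^{t}a_jY_{t-j},\tag{2}$$
where $X_tR_t$ is a QR factorization, $a_j\ge0$, $\sum_j ja_j=1$ and $\alpha=1+\sum_ja_j$. Up to scaling and the first step, Eq. (1) is the case $a_1=1$. Our main choice is $a_2=\frac12$.

The analysis has three steps. First, for each target vector we follow a combination of columns that is determined by a condition at the *last* iteration. Second, we bound its response to noise in a weighted $\ell_1$ norm over time, using a Green's function that is monotone in the eigenvalue. This removes all dependence on $\lambda_1$. Third, we bound the residual in the same norm, which closes the feedback loop between residual and noise.

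Our contributions are as follows.

- We keep the conclusion and iteration complexity of Xu's theorem under weaker noise conditions, which admit a gap-independent multiple of the residual (Theorem 3.1).
- We extend this to every relative level $\delta<1$. We also show that $\delta=1$ is impossible and that Eq. (1) fails already at $\delta=O(\sqrt\rho)$ (Corollary 3.2, Proposition 3.3).
- For generalized eigenspaces with $q=k$, we remove the factor $\log(p\lambda_1/\Delta)$ from the cost of the inner solves (Theorem 4.1).

Section 2 reviews earlier work. Section 3 states and proves the main theorem, Section 4 gives the application, and Section 5 concludes. The counterexamples and the proofs of the lemmas are in the Appendix.

## 2 RELATED WORK

Gu (2015) analyzed iteration ranks $p>k$ by following suitable combinations of columns, and Balcan et al. (2016) carried this over to the noisy setting. Momentum was analyzed for the power method by Xu et al. (2018), and with adversarial noise by Xu and Li (2022), Xu (2023) and Aguié et al. (2026). The last paper is the closest to ours. Table 1 compares the guarantees.

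**Table 1:** Comparison of guarantees. Constants, the logarithm in $T$ and the conditions on $U_q^\top\xi_t$ are omitted. Here $L=1$ if $q=k$, and $L$ is the logarithm in $T$ otherwise.

| | $T$ | $q>k$ | Additive noise | Multiple of the residual |
|---|---|---|---|---|
| Hardt and Price (2014) | $\rho^{-1}$ | no | $\Delta\epsilon$ | not treated |
| Balcan et al. (2016) | $\rho^{-1}$ | yes | $\Delta\epsilon$ | not treated |
| Xu (2023) | $\rho^{-1/2}$ | yes | geometrically decaying | algorithm fails at $\sqrt\rho$ |
| Aguié et al. (2026) | $\rho^{-1/2}$ | no | $\Delta\epsilon$ | algorithm fails at $\sqrt\rho$ |
| Theorem 3.1(a) | $\rho^{-1/2}$ | yes | $\Delta\min\{\epsilon,1/L\}$ | $1$ (last six iterates) |
| Theorem 3.1(b) | $\rho^{-1/2}$ | yes | $\Delta\min\{\epsilon,1/L\}$ | $\log^{-3/2}T$ (current iterate) |

Errors proportional to a residual were studied by Golub and Overton (1988) for Chebyshev iteration on linear systems, and by Kodali et al. (2025) for Chebyshev-filtered subspace iteration. Preconditioned inverse iteration tolerates a constant relative error at an unaccelerated rate (Knyazev and Neymeyr, 2003). Warm starts by projection onto earlier iterates are used by Fischer (1998). For gradient methods, Vasin and Gasnikov (2026) prove that any fixed relative error rules out the square-root rate. This does not conflict with our results, because the residual of a block product shrinks when the block contains a good guess of the answer.

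The recurrences we use are borrowed. Cowal, Marshall and Pollock (2025a,b) introduced the delayed momentum term and random-walk recurrences of the type (2), for exact products with nonsymmetric matrices. Our second choice of weights is the Grünwald–Letnikov fractional difference (see Lubich, 1986), and Yarotsky (2025) used long memory of this kind to accelerate stochastic gradient descent. Solving growing modes backward in time is the classical Lyapunov–Perron idea. Our contribution is the noise-tolerance theorem and its proof.

## 3 ANALYSIS

Let $A\succcurlyeq0$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and orthonormal eigenvectors $u_j$. Write $U_j=[u_1,\dots,u_j]$ and $U_{-j}=[u_{j+1},\dots,u_n]$. All norms are 2-norms. For column-orthonormal $X$, let $\sin\theta(X,U_j)=\|(I-XX^\top)U_j\|$, and put $\theta_0=\theta(X_0,U_q)$. The letter $C$ denotes absolute constants, which may change from line to line.

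> **Algorithm 1**
>
> 1. **Input:** column-orthonormal $X_0\in\mathbb R^{n\times p}$, $\beta>0$, weights $(a_j)$, iteration number $T$.
> 2. Set $Y_0=X_0$ and $R_0=I$.
> 3. **For** $t=0,\dots,T-1$: obtain $AX_t+\xi_t$, form $Y_{t+1}$ by Eq. (2), and QR factorize $Y_{t+1}=X_{t+1}R_{t+1}$.
> 4. **Output:** $X_T$.

No $R_t$ has to be invertible. To avoid overflow, all stored $Y_s$ may be multiplied on the right by a common invertible upper triangular matrix, which leaves the $X_t$ unchanged.

We measure the residual against a subspace $\mathcal V_t$:
$$r_t(x)=\operatorname{dist}(AX_tx,\mathcal V_t),\qquad x\in\mathbb R^p.$$
With $\ell=\log(T+1)$, we consider two settings.

- **(a) Delayed momentum.** Take $a_2=\frac12$ and all other $a_j=0$, so $\alpha=\frac32$. Let $\mathcal V_t=\operatorname{range}[X_t,\dots,X_{t-5}]$, omitting negative indices, and $\delta_*=1$.
- **(b) Fractional momentum.** Take $\alpha=2-1/\ell$ and define the weights by $(1-z)^\alpha=1-\alpha z+\sum_{j\ge1}a_jz^{j+1}$. Let $\mathcal V_t=\operatorname{range}X_t$ and $\delta_*=\ell^{-3/2}$.

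In (b) the weights are nonnegative. Evaluating the series and its derivative at $z=1$ gives $\sum a_j=\alpha-1$ and $\sum ja_j=1$.

### 3.1 Main Results

**Theorem 3.1** *There is an absolute constant $c\in(0,1)$ for which the following holds in both settings. Let $k\le q\le p$, $\lambda_q>2\sqrt\beta\ge\lambda_{q+1}$, $\theta_0<\pi/2$, $\epsilon\in(0,1)$ and*
$$T\ge\frac{15}{\sqrt\rho}\log\Big(2+\frac{480\tan\theta_0}{\epsilon}\Big).$$
*Put $L=1$ if $q=k$ and $L=T\sqrt\rho$ otherwise, and let*
$$\eta=\frac{\sqrt\rho}{15},\qquad\epsilon_t=\epsilon e^{\eta(T-t)},\qquad D_t=\frac\Delta L+\frac{\sqrt\beta}{(T-t)T}.$$
*Suppose that $\xi_t=\xi_t^{\rm r}+\xi_t^{\rm a}$, where for all $0\le t<T$ and $x\in\mathbb R^p$,*
$$\|\xi^{\rm r}_tx\|\le c\,\delta_*r_t(x),\qquad\|U_q^\top\xi^{\rm r}_tx\|\le c\,\delta_*r_t(x)\cos\theta_0,\tag{3}$$
$$\|\xi_t^{\rm a}\|\le c\min\{D_t,(\Delta+D_t)\epsilon_t\},\qquad\|U_q^\top\xi^{\rm a}_t\|\le c\,D_t\cos\theta_0.\tag{4}$$
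*Then Algorithm 1 satisfies $\sin\theta(X_T,U_k)<\epsilon$.*

The noise may depend arbitrarily on $A$ and on the run. Condition (3) holds, for instance, when the residual is multiplied by any matrix $F_t$ with $\|F_t\|\le c\delta_*$ and $\|U_q^\top F_t\|\le c\delta_*\cos\theta_0$.

**Remark 1** With $\lambda_j^+=\frac12\big(\lambda_j+\sqrt{\lambda_j^2-4\beta}\big)$, Xu (2023, Theorem 3.1) assumes that $\|\xi_t\|$ and $\|U_q^\top\xi_t\|$ are at most small multiples of
$$\frac{\sqrt\beta\sin\theta_0}{(T-t+1)T}\Big(\frac{\sqrt\beta}{\lambda_1^+}\Big)^t\qquad\text{and}\qquad\frac{\lambda_q^+\cos\theta_0}{(T-t+1)T}\Big(\frac{\lambda_q^+}{\lambda_1^+}\Big)^t.$$
The first quantity is at most $D_t\min\{1,\epsilon_t\}$, because $\sqrt\beta/\lambda_1^+\le e^{-\eta}$ and $\epsilon_0\ge\sin\theta_0$. The second is at most $2D_t\cos\theta_0$, because $\lambda_q^+\le\Delta+2\sqrt\beta$ and $L\le T$. So those conditions imply ours with $\xi^{\rm r}_t=0$.

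**Remark 2** For $q=k$, condition (4) admits $\|\xi^{\rm a}_t\|\le c\Delta\epsilon$ and $\|U_k^\top\xi_t^{\rm a}\|\le c\Delta\cos\theta_0$. These are the optimal levels of Aguié et al. (2026), in the form used by Hardt and Price. (Aguié et al. impose the first bound only on $U_{-k}^\top\xi_t$, and use the current angle in the second.) The noise (3) comes on top of this, and $\Delta$ does not appear in it.

**Remark 3** Setting (a) stores $O(1)$ blocks and has the same order of cost per iteration as ANPM. Setting (b) stores all iterates. In return, it measures noise against the larger residual $(I-X_tX_t^\top)AX_t$.

The small constant in (3) can be replaced by any number below one. Call an oracle *$(\delta,\Gamma)$-accurate* if, for each column-orthonormal $Q$, it returns $AQ+\xi$ such that for all $x$,
$$\|\xi x\|\le\delta\|(I-QQ^\top)AQx\|,\qquad\|U_q^\top\xi x\|\le\Gamma\cos\theta_0\|(I-QQ^\top)AQx\|.$$
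For $\delta\le1$ and $\Gamma=1/\cos\theta_0$, the second inequality follows from the first.

**Corollary 3.2** *Let $\delta<1$ and $\Gamma\ge1$, and let $A,\beta,X_0,\epsilon,T$ be as in Theorem 3.1. Then $O\big(\frac{\log(2\Gamma)}{1-\delta}\,T\big)$ calls to a $(\delta,\Gamma)$-accurate oracle, each with at most $6p$ columns, suffice for $\sin\theta(X_T,U_k)<\epsilon$.*

**Proof** Use setting (a). In iteration $t$, query an orthonormal basis $Q$ of $\mathcal V_t$ and multiply the answer by $Q^\top X_t$. This gives $W_1=AX_t+\xi^{(1)}$. Given $W_j=AX_t+\xi^{(j)}$, obtain $W_{j+1}$ in the same way from a basis of $\operatorname{range}[X_t,W_j]$. The distance of $AX_tx$ from that space is at most $\|\xi^{(j)}x\|$. By induction,
$$\|\xi^{(j)}x\|\le\delta^jr_t(x),\qquad\|U_q^\top\xi^{(j)}x\|\le\Gamma\delta^{j-1}r_t(x)\cos\theta_0.$$
Thus (3) holds for $j=1+\lceil\log(\Gamma/c)/(1-\delta)\rceil$. □

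One could instead refine each product until its error falls below the gap and then apply an earlier theorem. That costs a factor of order $\log(\lambda_1/\Delta)$, which Corollary 3.2 avoids.

**Proposition 3.3** *Let $k=q=p=1$.*

*(i) For all $\beta>0$, $\rho\in(0,\frac12]$, $\theta_0\in(0,\frac\pi2)$ and $T$, there are an instance and noise with $u_1^\top\xi_t=0$ and*
$$\|\xi_t\|\le C\sqrt\rho\,\operatorname{dist}\big(AX_t,\operatorname{range}[X_t,\dots,X_{t-5}]\big)$$
*on which ANPM, Eq. (1), has $\tan\theta(X_t,u_1)\ge\tan\theta_0/\sqrt2$ for all $t\le T$.*

*(ii) Let $\theta_0\in(0,\frac\pi4]$. For every deterministic algorithm that queries at most $n-3$ columns in total, there are a rank-one $A$ and a $(1,1)$-accurate oracle for which the output makes an angle of at least $\theta_0$ with $u_1$.*

By (i), no analysis of Eq. (1) can give Theorem 3.1. By (ii), the range $\delta<1$ in Corollary 3.2 cannot be enlarged.

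### 3.2 Proof of Theorem 3.1

We first collect bounds on the polynomials generated by Eq. (2). We then use them to prove $\sin\theta(X_t,U_k)\le\epsilon_t$ by induction on $t$.

The assumption on $T$ gives $T\ge10/\sqrt\rho$. Hence $\ell\ge2$, $\alpha\in[\frac32,2]$ and $L\ge1$. Put
$$M=\alpha\Big(\frac{A}{2\sqrt\beta}-I\Big),\qquad m=\frac{\alpha\Delta}{2\sqrt\beta}=\frac{\alpha\rho}{1-\rho},\qquad\mu=\frac m4.$$
The eigenvalues of $M$ are at least $m$ on $U_k$, positive on $U_q$, and in $[-\alpha,0]$ on $U_{-q}$. From now on, $\lambda$ and $\nu$ are points on this scale.

Define $g_t=0$ for $t<0$, $g_0=1$, and $g_{t+1}(\lambda)=(\lambda+\alpha)g_t(\lambda)-\sum_ja_jg_{t-j}(\lambda)$. Then
$$\sum_{t\ge0}g_t(\lambda)z^{t+1}=\frac1{\psi(z)-\lambda},\qquad\psi(z)=\frac1z-\alpha+\sum_ja_jz^j=\frac{(1-z)^2E(z)}{z},\tag{5}$$
where $E(z)=1+z/2$ in (a) and $E(z)=(1-z)^{-1/\ell}$ in (b).

**Lemma 3.4** *For $\lambda>0$, the equation $\psi(\zeta)=\lambda$ has a unique root $\zeta_\lambda\in(0,1)$, and $\lambda\zeta_\lambda\le1$. Write $\bar\zeta_\lambda=1-\zeta_\lambda$.*

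*(i) Each $g_t$ has nonnegative coefficients, and $g_t(0)\ge(t+1)/e$ for $0\le t\le T$.*

*(ii) For $i,j\ge0$, we have $g_i(\lambda)\le\zeta_\lambda g_{i+1}(\lambda)$ and $g_i(\lambda)g_j(\lambda)\le\zeta_\lambda\min\{j+1,1/\bar\zeta_\lambda\}\,g_{i+j+1}(\lambda)$.*

*(iii) If $\lambda\ge\mu/2$, then $\bar\zeta_\lambda\ge\sqrt\rho/5$, and $g_t(\lambda)\le30e^{-\eta t}g_t(2\lambda)$ for $0\le t\le T$.*

The next lemma expresses the damping of unwanted components that Eq. (1) lacks.

**Lemma 3.5** *For $\lambda\in[-\alpha,0]$ we have $|g_t(\lambda)|\le t+1$. For $x\in\operatorname{range}U_{-q}$,*
$$\sum_{t<T}\|M^2g_t(M)x\|\le C\|x\|\ \text{ in (a)},\qquad\sum_{t<T}\|Mg_t(M)x\|\le C\ell^{3/2}\|x\|\ \text{ in (b)}.$$

Fix a horizon $1\le\tau\le T$. Unless stated otherwise, $s$ and $t$ now range over $0,\dots,\tau-1$. For $\nu>0$, put $S_\nu=\nu+\alpha$ and $w_t^\nu=g_{\tau-1-t}(\nu)$, also for $t=-1$. By Lemma 3.4(ii), these weights decrease in $t$. Define
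$$G_\lambda(t,s)=\frac{g_t(\lambda)g_{\tau-1-s}(\lambda)}{g_\tau(\lambda)}-g_{t-1-s}(\lambda),\qquad K^\nu_\lambda(t,s)=\begin{cases}g_{t-1-s}(\lambda),&0\le\lambda\le\nu,\\G_\lambda(t,s),&\lambda>\nu,\end{cases}$$
$$\Phi_\nu(\lambda)=\begin{cases}|\lambda-\nu|\min\{1,|\lambda-\nu|/S_\nu\}&\text{in (a)},\\ \ell^{-3/2}|\lambda-\nu|&\text{in (b)}.\end{cases}$$

**Lemma 3.6** *For $\lambda>0$, the quantity $(\lambda+\alpha)G_\lambda(t,s)$ is nonnegative and nonincreasing in $\lambda$. For $\nu>0$ and $\lambda\ge0$,*
$$w_t^\nu K_\lambda^\nu(t,s)\le\zeta_\nu\min\{\tau-t,1/\bar\zeta_\nu\}\,w_s^\nu,\tag{6}$$
$$|\lambda-\nu|\sum_tw_t^\nu K^\nu_\lambda(t,s)\le w_s^\nu,\tag{7}$$
$$\sum_tw_t^\nu\sup_{\lambda>0}\Phi_\nu(\lambda)K_\lambda^\nu(t,s)\le Cw_s^\nu.\tag{8}$$
*When $\lambda\le\nu$, (6) and (7) also hold for $s=-1$.*

We now start the induction. The choice of $T$ gives $\epsilon_0\ge480\tan\theta_0$. This settles $t=0$ and shows that
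$$30e^{-\eta\tau}\tan\theta_0\le\epsilon_\tau/16.\tag{9}$$
Assume that $\sin\theta(X_t,U_k)\le\epsilon_t$ for all $t<\tau$. We may also assume $\epsilon_\tau<1$, since otherwise there is nothing to prove.

Fix the run, so that all $Y_t$ and $\xi_t$ are fixed matrices. Let $\Pi=U_qU_q^\top$, and let $\Pi_+$ be the spectral projector of $M$ for $(\mu,\infty)$. For $b\in\operatorname{range}\Pi_+$, put
$$x_b=(U_q^\top X_0)^\dagger U_q^\top b,\qquad y_t=Y_tx_b,\qquad\hat\xi_t=\frac{\alpha}{2\sqrt\beta}\,\xi_tR_tx_b.$$
These vectors are linear in $b$. We have $\Pi y_0=b$ and $\|y_0\|\le\|b\|/\cos\theta_0$, so $\|(I-\Pi)y_0\|\le\|b\|\tan\theta_0$. By Eq. (2),
$$y_{t+1}=(M+\alpha)y_t-\sum_{j=1}^ta_jy_{t-j}+\hat\xi_t,\qquad\text{hence}\qquad y_t=g_t(M)y_0+\sum_sg_{t-1-s}(M)\hat\xi_s\quad(t\le\tau).\tag{10}$$

Suppose that $b$ is such that $u:=\Pi_+y_\tau$ lies in $\operatorname{range}U_k$. We show below that every $u\in\operatorname{range}U_k$ arises in this way. For $t\le\tau$, split $y_t=f_t+h_t+v_t$, where
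$$f_t=g_t(M)g_\tau(M)^{-1}u,\qquad h_t=\Pi y_t-f_t,\qquad v_t=(I-\Pi)y_t,$$
and the inverse is taken on $\operatorname{range}\Pi_+$. Write $w_t=w_t^\mu$, $w_t'=w_t^{\mu/2}\le w_t$ and $\bar\epsilon=\epsilon_\tau\|u\|$. We measure the accumulated noise by
$$H=\sum_sw_s\|\Pi\hat\xi_s\|,\qquad N=w_{-1}\|b\|\tan\theta_0+\sum_sw_s\|\hat\xi_s\|\ \ge H,$$
and define $N'$ like $N$, with $w'$ in place of $w$. Finally, let
$$d_t=\frac mL+\frac1{(T-t)T},\qquad|x|_t=\|\Phi_\mu(M)x\|+d_t\|x\|.$$

**Lemma 3.7** *We have*
$$\sum_tw_t|h_t|_t\le CH,\qquad\sum_tw_t\epsilon_t\big(|f_t|_t+m\|f_t\|\big)\le C\bar\epsilon,$$
$$\sum_tw_t|v_t|_t\le CN,\qquad\sum_tw'_t|v_t|_t\le CN'.$$
*Moreover,*
$$w_{-1}\|b\|\le\min\{1,30e^{-\eta\tau}\}\|u\|+H,\qquad\|y_\tau-u\|\le H+eN'.\tag{11}$$

**Lemma 3.8** *Let $\hat r_t=\delta_*\operatorname{dist}(My_t,\mathcal V_t)$ and $\phi_t=\epsilon_t|f_t|_t+|h_t|_t+|v_t|_t$. Then*
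$$\sum_tw_t\hat r_t\le10\sum_tw_t\phi_t+9N.$$
*The same holds with $w'$ and $N'$.*

We now insert the noise conditions. Note that $\frac{\alpha}{2\sqrt\beta}D_t\le d_t$ and $\|R_tx_b\|=\|y_t\|\le\|f_t\|+\|h_t\|+\|v_t\|$. In (4), we use the bound containing $\epsilon_t$ for the term $\|f_t\|$, and the other bounds for $\|h_t\|$ and $\|v_t\|$. Together with (3), this gives
$$\|\hat\xi_t\|\le c\big[\epsilon_t(m+d_t)\|f_t\|+\hat r_t+d_t\|h_t\|+d_t\|v_t\|\big],$$
$$\|\Pi\hat\xi_t\|\le c\big[\epsilon_t(m+d_t)\|f_t\|+(\hat r_t+d_t\|h_t\|+d_t\|v_t\|)\cos\theta_0\big].$$
Multiply by $w_t$ or $w_t'$, sum over $t$, and apply Lemmas 3.7 and 3.8. If $c$ is a small enough absolute constant, we obtain
$$N\le w_{-1}\|b\|\tan\theta_0+\tfrac1{16}(\bar\epsilon+N),\tag{12}$$
$$H\le\tfrac1{16}(\bar\epsilon+N\cos\theta_0),\tag{13}$$
$$N'\le w'_{-1}\|b\|\tan\theta_0+\tfrac1{16}(\bar\epsilon+H+N').\tag{14}$$

By (9), (11) and (12), $\frac{15}{16}N\le\frac18\bar\epsilon+H\tan\theta_0$, so $N\cos\theta_0\le\frac14\bar\epsilon+2H$. Then (13) yields
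$$H\le\bar\epsilon/8.\tag{15}$$

If $u=0$, then (15) and (11) force $b=0$. The linear map $b\mapsto\Pi_+y_\tau$ of $\operatorname{range}\Pi_+$ to itself is therefore injective, and hence onto. So we may take $u$ to be any unit vector in $\operatorname{range}U_k$.

For such a vector, (11) and (15) give $w_{-1}\|b\|\le2$. Lemma 3.4(iii) gives $w'_{-1}\le30e^{-\eta\tau}w_{-1}$, so $w'_{-1}\|b\|\tan\theta_0\le\epsilon_\tau/8$ by (9). Now (14) gives $N'\le\epsilon_\tau/4$, and by (11),
$$\|y_\tau-u\|\le\Big(\frac18+\frac e4\Big)\epsilon_\tau\le\frac{13}{16}\epsilon_\tau.$$
Since $y_\tau\in\operatorname{range}X_\tau$, we get $\sin\theta(X_\tau,U_k)<\epsilon_\tau$. This completes the induction, and the case $\tau=T$ is the theorem. □

## 4 APPLICATIONS

Consider the generalized eigenproblem $Au=\lambda Bu$, where $A\succcurlyeq0$ and $B\succ0$ has condition number $\kappa(B)$. Eigenvalues and gaps now refer to the pair $(A,B)$, and angles to the $B$-inner product. We assume that $\beta$, lower bounds on $\rho$ and $\cos\theta_0$, and an interval containing the spectrum of $B$ are given. Costs are stated in terms of these bounds.

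**Theorem 4.1** *Let $k\le q\le p$ and $\lambda_q>2\sqrt\beta\ge\lambda_{q+1}$, and let $T$ be as in Theorem 3.1. A $p$-dimensional subspace $Z$ with $\sin\theta(Z,U_k)<\epsilon$ can be computed with $pT$ products of $A$ with vectors and $O\big(pT\sqrt{\kappa(B)}\log\frac2{\cos\theta_0}\big)$ products of $B$ with vectors. If $q=k$, then*
$$O\Big(p\sqrt{\frac{\kappa(B)}\rho}\Big(\log^2\frac2{\cos\theta_0}+\log\frac1\epsilon\Big)\Big)$$
*products with $B$ and $O\big(\frac p{\sqrt\rho}\log\frac2{\epsilon\cos\theta_0}\big)$ products with $A$ suffice.*

**Proof** Run setting (a) on $\tilde A=B^{-1/2}AB^{-1/2}$ in the variables $Z_t=B^{-1/2}X_t$. The QR step becomes $B$-orthonormalization, and the required product is $B^{-1}AZ_t$.

Let $W$ be a $B$-orthonormal basis of $\operatorname{range}[Z_t,\dots,Z_{t-5}]$. Then $Q=B^{1/2}W$ is an orthonormal basis of $\mathcal V_t$. Apply $j$ steps of Chebyshev iteration to $BZ=AZ_t$, starting from $WW^\top AZ_t$. This multiplies the initial error by a polynomial $P_j(B)$ of norm at most $2e^{-j/\sqrt{\kappa(B)}}$. Hence
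$$\xi_t=-P_j(B)(I-QQ^\top)\tilde AX_t,$$
and (3) holds for some $j=O\big(\sqrt{\kappa(B)}\log\frac2{\cos\theta_0}\big)$. The orthonormalizations need $O(p)$ further products with $B$ per iteration. This proves the first claim.

If $q=k$, first run to accuracy $\frac12$ and then restart. The second run starts at an angle whose cosine exceeds $\frac12$, so it needs only $j=O(\sqrt{\kappa(B)})$. □

For comparison, Theorem 4.1 of Xu (2023) has
$$\log\frac1{\cos\theta_0}\log\frac{p\lambda_1}{\Delta\cos\theta_0}+\log\frac1\epsilon\log\frac{p\lambda_1}\Delta$$
in place of the inner bracket above. For $q=k$, the factor $\log(p\lambda_1/\Delta)$ has disappeared. For $q>k$, neither bound dominates the other.

## 5 CONCLUSIONS

Delaying the momentum term by one step lets the accelerated power method tolerate a constant fraction of the residual, in addition to the usual gap-sized noise. With repeated queries this extends to every fraction below one, which is best possible.

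All results assume exact arithmetic outside the noisy products and, as in Xu (2023), a suitable $\beta$. We have not run experiments. We do not know whether the power of $\ell$ in setting (b), or the factor $L$ for $q>k$, can be reduced.

## A TWO COUNTEREXAMPLES

**Proof of Proposition 3.3(i)** Scale so that $\beta=1$, and write $\lambda_1=2/(1-\rho)=2\cosh\varphi$. Then $\sinh\varphi\le3\sqrt\rho$.

We first work in the real Hilbert space $\mathbb Ru_1\oplus L^2([0,\frac\pi2];\mathbb C)$, with normalized Lebesgue measure. On the second summand, let $A$ be multiplication by $2\cos\omega\in[0,2]$. Start from $X_0=\cos\theta_0\,u_1\oplus\sin\theta_0$.

Let the noise replace the multiplier $2\cos\omega$ by $2\cos(\omega+i\varphi)$ in every step of Eq. (1). The two multipliers differ by at most $2\sinh\varphi$. Then
$$\widehat X_t=\cos\theta_0\cosh(t\varphi)\,u_1\oplus v_t,\qquad v_t(\omega)=\sin\theta_0\cos(t\omega+it\varphi),\qquad\|\widehat\xi_t\|\le6\sqrt\rho\,\|v_t\|.$$
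For $t\ge1$,
$$\|v_t\|^2=\sin^2\theta_0\big(\tfrac12+\sinh^2(t\varphi)\big)\ge\tfrac12\sin^2\theta_0\cosh^2(t\varphi),$$
which proves the claim about the angle.

It remains to bound the residual from below. Subtract from $A\widehat X_t$ any combination of $\widehat X_t,\dots,\widehat X_{t-5}$. The second component of the result is a trigonometric polynomial $P$ with at most $14$ terms. Its coefficient of $e^{-i(t+1)\omega}$ is at least $\frac12e^{t\varphi}\sin\theta_0\ge\frac12\|v_t\|$.

We use the Turán–Nazarov inequality (Nazarov, 1994). It states that if $P$ has $J$ terms with distinct integer frequencies, and $\Omega\subset[-\pi,\pi]$ has positive measure, then the moduli of the coefficients sum to at most $(C/|\Omega|)^{J-1}\sup_\Omega|P|$. Take $\Omega=\{\omega\in[0,\frac\pi2]:|P(\omega)|\le\sqrt2\|P\|\}$, which has measure at least $\pi/4$. This gives $\|v_t\|\le C\|P\|$, and the noise bound follows.

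Finally, all squared norms used above are integrals of trigonometric polynomials of degree at most $2T+2$. By Carathéodory's theorem, some finitely supported probability measure on $[0,\frac\pi2]$ gives the same integrals. Using that measure makes the example finite-dimensional. □

**Proof of Proposition 3.3(ii)** Answer every query $Q$ by $\cos^2\theta_0\,X_0X_0^\top Q$. After the run, choose a unit vector $u'$ orthogonal to $X_0$, to all queried columns and to the output. Put $u_1=\cos\theta_0X_0+\sin\theta_0u'$ and $A=u_1u_1^\top$.

For this matrix, the noise in each answer was $\xi=-u'u'^\top AQ$. Since $u'\perp Q$, we have $\|\xi x\|\le\|(I-QQ^\top)AQx\|$. Also $|u_1^\top\xi x|=\sin\theta_0\|\xi x\|\le\cos\theta_0\|\xi x\|$. So the answers are $(1,1)$-accurate. The output is a unit vector orthogonal to $u'$, so its inner product with $u_1$ is at most $\cos\theta_0$ in modulus. □

## B MISSING PROOFS

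For $0<|z|,|\zeta|<1$, direct expansion gives
$$z(\psi(z)-\psi(\zeta))=(1-z/\zeta)(1-J_\zeta(z)),\qquad J_\zeta(z)=\sum_ja_j\sum_{i=1}^jz^i\zeta^{j+1-i}.\tag{16}$$
Since $\sum ja_j=1$, we have $|J_\zeta(z)|<1$. Thus $\psi$ is injective on the punctured unit disc.

**Proof of Lemma 3.4** On $(0,1]$, the function $\psi$ is convex and decreases from $\infty$ to $0$, and $z\psi(z)\le1-z$. This gives the root and the bound $\lambda\zeta_\lambda\le1$.

(i) In (a), the series $1/((1-z)(1+z/2))$ has all coefficients at least $\frac12$, so $g_t(0)\ge(t+1)/2$. In (b), Bernoulli's inequality gives
$$g_t(0)=\prod_{j=1}^t\Big(1+\frac{\alpha-1}j\Big)\ge(t+1)^{\alpha-1},$$
which is at least $(t+1)/e$ for $t\le T$. In both cases $1/\psi$ has nonnegative Taylor coefficients. The expansion $1/(\psi-\lambda)=\sum_j\lambda^j\psi^{-j-1}$ then shows that each $g_t$ has nonnegative coefficients.

(ii) Let $\zeta=\zeta_\lambda$. The coefficients of $J_\zeta$ are nonnegative and sum to at most $1$, and $J_\zeta(0)=0$. By induction, the coefficients $e_i$ of $1/(1-J_\zeta)$ lie in $[0,1]$. By (5) and (16),
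$$\gamma_t(\lambda):=\zeta^tg_t(\lambda)=\sum_{i=0}^te_i\zeta^i.$$
So $\gamma_t$ is nondecreasing in $t$ and is at most $\min\{t+1,1/\bar\zeta_\lambda\}$. Monotonicity gives the first inequality. The second follows from $g_i\le\zeta^{j+1}g_{i+j+1}$ and $g_j=\zeta^{-j}\gamma_j$.

(iii) Let $x=\sqrt\rho/5\ge1/T$. Then $E(1-x)\le e$, so
$$\psi(1-x)\le\frac{e\rho}{20}\le\frac{3\rho}{16}\le\frac\mu2.$$
Hence $\bar\zeta_\lambda\ge\sqrt\rho/5$.

Since $E$ is nondecreasing, $-z\psi'(z)/\psi(z)\le2/(1-z)$ on $(0,1)$. Integrating against $dz/z$ from $\zeta_{2\lambda}$ to $\zeta_\lambda$ gives
$$\log(\zeta_\lambda/\zeta_{2\lambda})\ge\tfrac12\bar\zeta_\lambda\log2\ge\eta.$$

For any $\nu>0$ and $t\le T$, take $i=\min\{t,\lfloor1/\bar\zeta_\nu\rfloor-1\}$. Then $\zeta_\nu^i\ge1/e$, so by (i),
$$\gamma_t(\nu)\ge\gamma_i(\nu)\ge\frac{i+1}{e^2}\ge\frac{\min\{t+1,1/\bar\zeta_\nu\}}{2e^2}.$$
Convexity and $\psi(1)=0$ give $\bar\zeta_{2\lambda}\le2\bar\zeta_\lambda$. Therefore $\gamma_t(\lambda)\le4e^2\gamma_t(2\lambda)\le30\gamma_t(2\lambda)$, and the claim follows. □

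**Proof of Lemma 3.5** Because $\psi$ is injective and has real coefficients, it is real only on the real axis. It is positive on $(0,1)$ and less than $-\alpha$ on $(-1,0)$. So for $\lambda\in[-\alpha,0]$, the function
$$F(z)=\frac1{\psi(z)-\lambda}=z+g_1(\lambda)z^2+\cdots$$
is univalent in the unit disc and has real coefficients. By the theorem of Dieudonné and Rogosinski (see Duren, 1983), the $j$-th coefficient of such a function has modulus at most $j$. Thus $|g_t(\lambda)|\le t+1$. In the rest of the proof we may assume $\lambda<0$.

*Setting (a).* Choose $R>0$ with $R^2\in[2^{-2/3},1)$ and $\lambda+\frac32=2R^4-\frac1{2R^2}$. Define $\vartheta\in(0,\frac\pi2)$ by $\cos\vartheta=R^3$. Then
$$z(\psi(z)-\lambda)=1-\Big(\lambda+\frac32\Big)z+\frac{z^3}2=\Big(1+\frac z{2R^2}\Big)\big(1-2Rz\cos\vartheta+R^2z^2\big),$$
so
$$g_t(\lambda)=\sum_{j=0}^t\Big(\frac{-1}{2R^2}\Big)^jR^{t-j}\,\frac{\sin((t-j+1)\vartheta)}{\sin\vartheta}.$$
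We have $|\lambda|=(1-R^2)\big(2+2R^2+\frac1{2R^2}\big)\le5(1-R^2)$. Hence $R\le e^{-|\lambda|/10}$ and $\sin^2\vartheta=1-R^6\ge|\lambda|/5$. Also $\frac1{2R^2}\le0.8$, while $e^{-|\lambda|/10}\ge0.86$. Summing the geometric series gives
$$|g_t(\lambda)|\le C|\lambda|^{-1/2}e^{-|\lambda|t/10}.$$
Thus $\lambda^2|g_t(\lambda)|\le C(t+1)^{-3/2}$ uniformly in $\lambda$, and this is summable.

*Setting (b).* For $z=e^{\pm i\omega}$ with $0<\omega\le\pi$, the number $\psi(z)$ has modulus $(2\sin\frac\omega2)^\alpha$ and makes the angle $(\pi-\omega)/(2\ell)$ with the negative real axis.

If $\omega\le2\pi/3$, then $|\psi-\lambda|\ge|\lambda|\sin\frac\pi{6\ell}\ge|\lambda|/(3\ell)$. Otherwise $|\psi|\ge3^{3/4}>9/4$ and $|\lambda|\le2$, so $|\psi-\lambda|\ge|\lambda|/8$. By the maximum principle, $|\lambda F|\le4\ell$ in the disc.

The image of the univalent function $\lambda F$ has area $\pi\sum_t(t+1)\lambda^2g_t(\lambda)^2$, which is therefore at most $16\pi\ell^2$. Expanding $x$ in eigenvectors and applying Cauchy–Schwarz,
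$$\sum_{t<T}\|Mg_t(M)x\|\le\Big(\sum_{t<T}\frac1{t+1}\Big)^{1/2}4\ell\|x\|\le C\ell^{3/2}\|x\|.\qquad\square$$

**Proof of Lemma 3.6** Define a $\tau\times\tau$ matrix $\mathcal P$ by $(\mathcal Px)_t=x_{t+1}+\sum_{j=1}^ta_jx_{t-j}$, with $x_\tau=0$. It is nonnegative, and its row sums are at most $\alpha$.

The sequence $x_t=G_\lambda(t,s)$ vanishes at $t=\tau$. By the recurrence for $g_t$, it satisfies $(\lambda+\alpha)x_t-(\mathcal Px)_t=\mathbf 1_{t=s}$. Hence
$$(\lambda+\alpha)G_\lambda=\sum_{j\ge0}\Big(\frac{\mathcal P}{\lambda+\alpha}\Big)^j,$$
which proves the first claim. In particular, $G_\lambda$ is nonincreasing in $\lambda$.

*Proof of (6).* If $\lambda\le\nu$, then $K_\lambda^\nu(t,s)\le g_{t-1-s}(\nu)$. If $\lambda>\nu$, then $K^\nu_\lambda(t,s)\le G_\nu(t,s)\le g_t(\nu)w_s^\nu/g_\tau(\nu)$. In both cases, apply Lemma 3.4(ii) with $j=\tau-1-t$.

*Proof of (7).* Comparing coefficients in (5) gives
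$$(\nu-\lambda)\sum_{i+j=l-1}g_i(\nu)g_j(\lambda)=g_l(\nu)-g_l(\lambda).$$
So the left side of (7) equals $w_s^\nu-g_{\tau-1-s}(\lambda)$ if $\lambda\le\nu$. It equals $w_s^\nu-g_\tau(\nu)g_{\tau-1-s}(\lambda)/g_\tau(\lambda)$ if $\lambda>\nu$. Both are at most $w_s^\nu$.

*Proof of (8).* Write $S=S_\nu$. We bound $\sum_tw_t^\nu\sup|\lambda-\nu|K^\nu_\lambda(t,s)$ on three kinds of range of $\lambda$.

- For $\lambda\ge\nu+S$, we have $(\lambda-\nu)G_\lambda\le(\lambda+\alpha)G_\lambda\le2S\,G_{\nu+S}$. By (7), the sum is at most $2w_s^\nu$.
- For $d\le|\lambda-\nu|\le2d$, with $\lambda$ on a fixed side of $\nu$, monotonicity gives $|\lambda-\nu|K^\nu_\lambda\le2d\,K^\nu_{\nu\pm d}$. By (7), the sum is at most $2w_s^\nu$.
- For $|\lambda-\nu|\le S/T^2$, (6) bounds the sum by $S\zeta_\nu w^\nu_s\le3w_s^\nu$.

Take $d=2^{-j}S$ with $j\ge1$. In (a), the $j$-th range carries an extra factor of at most $2^{1-j}$, so the sum over all $j$ converges. In (b), the first and third ranges and $O(\ell)$ ranges of the second kind cover all $\lambda>0$, and each carries the factor $\ell^{-3/2}$. □

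**Proof of Lemma 3.7** Apply $\Pi_+$ to (10) at time $\tau$, solve for $b$, and substitute back. With $G_M$ and $K^\mu_M$ denoting the corresponding functions of $M$, we get
$$b=g_\tau(M)^{-1}u-\sum_sG_M(0,s)\Pi_+\hat\xi_s,\qquad f_t=G_M(t,\tau-1)u,$$
$$h_t=\sum_sK^\mu_M(t,s)(\Pi-2\Pi_+)\hat\xi_s,\qquad v_t=g_t(M)v_0+\sum_sg_{t-1-s}(M)(I-\Pi)\hat\xi_s.$$
Note that $\|(\Pi-2\Pi_+)\hat\xi_s\|=\|\Pi\hat\xi_s\|$. We will use the following consequence of (6) and $\tau\le T$:
$$\sum_t\frac{w^\nu_t\sup_{\lambda\ge0}K^\nu_\lambda(t,s)}{(T-t)T}\le w^\nu_s.\tag{17}$$
For $s=-1$ it holds with the supremum restricted to $\lambda\le\nu$.

*The bound for $h$.* The term with $\Phi_\mu$ is handled by (8), and the term with $1/((T-t)T)$ by (17). It remains to treat the term $m/L$.

If $q=k$, all eigenvalues involved are at least $m$. Then (7) gives $m\sum_tw_tG_m(t,s)\le\frac43w_s$.

If $q>k$, we use $\mu\zeta_\mu\le\min\{1,\mu\}\le2\rho$. By (6) and Lemma 3.4(iii),
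$$\frac mL\sum_tw_t\sup_\lambda K^\mu_\lambda(t,s)\le\frac{4\mu\zeta_\mu}{\sqrt\rho\,\bar\zeta_\mu}w_s\le40w_s.$$
In both cases, multiply by $\|\Pi\hat\xi_s\|$ and sum over $s$.

*The bound for $f$.* Lemma 3.4(iii) gives $w_t\epsilon_t\le30e^\eta\epsilon_\tau w_t^{2\mu}$. Only eigenvalues $\lambda\ge m$ are involved. For these, $\Phi_\mu(\lambda)\le5\Phi_{2\mu}(\lambda)$ and $G_\lambda\le G_m$. Apply (8), (17), and (7) with $\lambda=m$, all with $\nu=2\mu$ and $s=\tau-1$. Since $w_{\tau-1}^{2\mu}=1$, the sum is at most $C\epsilon_\tau\|u\|$.

*The bounds for $v$.* Let $\nu\in\{\mu,\mu/2\}$, $x\in\operatorname{range}U_{-q}$ and $-1\le s<\tau$. Since $\|v_0\|\le\|b\|\tan\theta_0$, it suffices to show that
$$\sum_tw^\nu_t\,|g_{t-1-s}(M)x|_t\le Cw_s^\nu\|x\|.$$
On $[-\alpha,0]$, we have $\Phi_\mu(\lambda)\le2\mu+2\lambda^2$ in (a) and $\Phi_\mu(\lambda)\le\mu+\ell^{-3/2}|\lambda|$ in (b). The parts $2\lambda^2$ and $\ell^{-3/2}|\lambda|$ are handled by Lemma 3.5, because $w_t^\nu\le w_s^\nu$ for $t>s$.

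For the remaining parts, Lemmas 3.5 and 3.4(i) give
$$\|g_j(M)x\|\le e\,g_j(0)\|x\|\qquad(j\le T).\tag{18}$$
We conclude by (7) with $\lambda=0$, using $2\mu+m/L\le12\nu$, and by (17).

*Proof of (11).* For $\lambda>\mu$, we have $G_\lambda(0,s)\le G_\mu(0,s)=w_s/w_{-1}$. By Lemma 3.4, $g_\tau(\mu)/g_\tau(m)\le\min\{1,30e^{-\eta\tau}\}$. The formula for $b$ now gives the first inequality.

For the second, $y_\tau-u=(\Pi-\Pi_+)y_\tau+v_\tau$. The first term has norm at most $H$, by (10), because $(\Pi-\Pi_+)y_0=0$ and $0\le g_j(\lambda)\le g_j(\mu)$ on $(0,\mu]$. The second term has norm at most $eN'$, by (18) and $g_j(0)\le g_j(\mu/2)$. □

**Proof of Lemma 3.8** By the induction hypothesis,
$$\operatorname{dist}(x,\mathcal V_t)\le\epsilon_t\|x\|\qquad\text{for }x\in\operatorname{range}U_k.\tag{19}$$
Write $\equiv$ for equality modulo $\mathcal V_t$. Then $My_t\equiv(M-\mu)y_t$. In (b), applying (19) to $(M-\mu)f_t$ gives $\hat r_t\le\phi_t$, and we are done.

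Consider (a). Put $S=S_\mu$, and let $P$ be the spectral projector of $M$ for $|\lambda-\mu|\le S$. For every $x$,
$$\|P(M-\mu)^2x\|\le S\|\Phi_\mu(M)x\|,\qquad\|(I-P)(M-\mu)x\|\le\|\Phi_\mu(M)x\|.\tag{20}$$
Let $y_j$, $\hat\xi_j$ and $\phi_j$ be zero for $j<0$. For $t\ge1$, the recurrence (10) reads
$$\tilde y_t:=y_t-Sy_{t-1}+\tfrac12y_{t-3}=(M-\mu)y_{t-1}+\hat\xi_{t-1}.$$
Since $y_t,\dots,y_{t-5}\in\mathcal V_t$, the recurrence also gives $(M-\mu)y_{t-j}\equiv-\hat\xi_{t-j}$ for $j=1,3$. Therefore
$$My_t\equiv(M-\mu)\tilde y_t-S\hat\xi_{t-1}+\tfrac12\hat\xi_{t-3}.$$
Use the second expression for $\tilde y_t$ on the range of $P$, and the first on its complement:
$$(M-\mu)\tilde y_t=P(M-\mu)^2y_{t-1}+P(M-\mu)\hat\xi_{t-1}+(I-P)(M-\mu)\big(y_t-Sy_{t-1}+\tfrac12y_{t-3}\big).$$
Insert $y_j=f_j+h_j+v_j$. The terms that come from the $f_j$ lie in $\operatorname{range}U_k$, and $\epsilon_t\le\epsilon_j$ for $j\le t$. So (19) and (20) give
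$$\hat r_t\le\phi_t+2S\phi_{t-1}+\phi_{t-3}+2S\|\hat\xi_{t-1}\|+\|\hat\xi_{t-3}\|\qquad(t\ge1).$$

For $t=0$, write
$$(M-\mu)y_0=P(M-\mu)b+P(M-\mu)v_0+(I-P)(M-\mu)y_0.$$
The first term lies in $\operatorname{range}U_q$, so its distance from $\mathcal V_0$ is at most $S\|b\|\sin\theta_0$. The second has norm at most $S\|b\|\tan\theta_0$. The third is treated by (19) and (20). Hence $\hat r_0\le\phi_0+2S\|b\|\tan\theta_0$.

Finally, for $\nu\in\{\mu,\mu/2\}$ we have $S\zeta_\nu\le2\nu\zeta_\nu+\alpha\le4$. Lemma 3.4(ii) then gives $Sw_t^\nu\le4w^\nu_{t-1}$ for $t\ge0$, and $w_t^\nu\le w_{t-3}^\nu$ for $t\ge3$. Multiplying the bounds on $\hat r_t$ by $w^\nu_t$ and summing over $t$ proves the lemma. □
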